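# The Minimax Threshold for Rank Recovery in Robust Reduced Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** In robust reduced rank regression, the noise is centered at a quantile and the coefficient matrix includes the intercepts. We ask how large its smallest nonzero singular value must be for the rank to be recovered with a fixed error probability. We assume Gaussian covariates, independent noise coordinates with Lipschitz densities bounded below at zero, $p\le n^{1-\delta}$ predictors, polynomially many responses $q$, and a rank bound $r\ge2$. No moment of the noise is assumed. If $r\ge\log^3n$ or $q\le pn^2/\log^8n$, the minimax threshold has exact order
$$\frac{(pq)^{1/4}}{\sqrt n}+\frac{r\sqrt q+p\sqrt r}{n\log n}.$$
Otherwise it is $\sqrt q/n$ up to a factor $O(\log^2n)$. The second term is absent under Gaussian noise. The lower bounds hold for pooled data. The upper bound is attained, without knowledge of the rank, in a constant number of rounds by machines holding at least $pn^\delta$ observations each.

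**Keywords** Reduced rank regression, Rank recovery, Minimax lower bound, Quantile regression, Distributed estimation

**MSC(2010)** 62H12, 62C20

## 1 Introduction

Reduced rank regression explains many responses through a few combinations of the predictors, and the number of combinations is often of direct interest. Consider $n$ independent observations from the model
$$Y_{ij}=\alpha_j+Z_i^T\beta_j+\epsilon_{ij},\qquad \Pr(\epsilon_{ij}\le0)=\tau,\qquad j=1,\dots,q,\tag{1.1}$$
where $Z_i\in\mathbb R^p$. Write $B=(\beta_1,\dots,\beta_q)$ for the slopes and $\Theta=(\alpha,B^T)^T\in\mathbb R^{(p+1)\times q}$ for the coefficient matrix. Centering at a quantile keeps $\Theta$ meaningful when the noise has no mean.

Chen, Liu and Mao (2022) studied this model with Lipschitz noise densities and $m$ observations per machine. Their guarantee for recovering the rank $r$ of $\Theta$ requires its $r$-th singular value to be at least a constant multiple of
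$$\sqrt{(p+q)\log n/n}.\tag{1.2}$$
It also requires $r(p+\log m)=o(m)$ and a bound on $q$ in terms of the accuracy of an initial estimator.

We determine how far this guarantee can be improved. Define
$$\psi_r=\frac{(pq)^{1/4}}{\sqrt n}+\frac{r\sqrt q+p\sqrt r}{n\log n},\qquad \bar\psi_r=\psi_r+\frac{\sqrt q\log^2n}{n}.\tag{1.3}$$
Suppose that the covariates are Gaussian, the noise coordinates are independent, $p\le n^{1-\delta}$, $q$ is polynomial in $n$, and $r\ge2$. We show that the threshold has order $\psi_r$ when $r\ge\log^3n$ or $q\le pn^2/\log^8n$. In the remaining case it is $\psi_r$ up to logarithmic factors. Within this model there are three consequences.

- The level (1.2) can often be lowered polynomially. For $r=q=2$, the threshold is $p^{1/4}/\sqrt n+p/(n\log n)$.
- A restriction on $rp$ is unavoidable. For $q\le p$, the level (1.2) suffices if and only if $rp=O(n\log^3n)$, even with pooled data.
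- The obstruction does not need many predictors. For $p=1$, $r=2$ and $q=n^3$, the threshold is $n^{1/2}$ up to logarithms, against $n^{1/4}$ under Gaussian noise.

The additional term comes from the intercept row. The rank of $\Theta$ exceeds that of $B$ exactly when $\alpha$ leaves the row space of $B$. An error $\tilde\beta_j-\beta_j$ blurs the distribution of the residuals. The blur hides fine ripples in the noise density, and these ripples move its quantile. The resulting bias can be far below $n^{-1/2}$ for each response, but it accumulates over responses.

The relevant loss for the slopes is therefore $(\sum_j|\tilde\beta_j-\beta_j|^4)^{1/2}$. Two different low-rank structures make this loss large. If all responses share $r$ directions, it is of order $r\sqrt q/n$. If each of the $r$ directions is used by only two responses, it is of order $p\sqrt r/n$. Our estimator shows that no structure is worse, and it gains the factor $\log n$ by deconvolution.

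### 1.1 Notations

Put $\ell=\log n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The $i$-th largest singular value and eigenvalue are $d_i$ and $\lambda_i$, taken to be zero when $i$ exceeds the dimension. For an orthogonal projection $P$, let $P^\perp=I-P$. The standard normal density is $\phi$, and its $\tau$-quantile is $z$.

Constants $c,C$ depend only on the constants of Section 4, and $n$ is always sufficiently large. "With high probability" (w.h.p.) means with probability at least $1-n^{-C_*}$, where $C_*$ can be prescribed at the cost of the other constants. This permits union bounds over responses, machines and iterations. All $O_P$ bounds are uniform over the model.

## 2 Related Work

For mean regression, Bunea, She and Wegkamp (2011) and Chen, Dong and Chan (2013) proved rank consistency at a signal level that is $\sqrt{(p+q)/n}$ in our scaling. Bing and Wegkamp (2019) treated unknown variance and some heavy-tailed errors. Hu, Gu and Deng (2026) gave distributed guarantees under sparse contamination. The scale $(pq)^{1/4}$ is familiar from singular subspace estimation (Cai and Zhang, 2018), and the corresponding detection bound is a standard second moment calculation (see Carpentier and Nickl, 2015). We claim no novelty for the first term of $\psi_r$. Our contribution is the rank-dependent term and the proof that it is sharp.

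Mammen (1996) described how fitting many coefficients distorts the distribution of the residuals. Bai, Mei, Wang and Xiong (2021) found a bias of order $p/n$ in the quantile regression intercept. These results concern particular estimators and a single response. The accumulation of small biases over many responses is an incidental parameter effect in the sense of Neyman and Scott (1948).

Several of our tools are borrowed. Oscillating perturbations and band-limited kernels come from deconvolution (Stefanski and Carroll, 1990; Fan, 1991; for quantiles, Dattner, Reiß and Trabs, 2016). Symmetrization by pairwise differences is classical (Honoré and Powell, 1994), as is sample splitting for quadratic functionals. Concentration for contracting Markov chains follows the approach of Djellout, Guillin and Wu (2004). The Newton correction with an estimated density follows Chen, Liu and Mao (2022).

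## 3 Proposed Method

The data are stored on $L=n/m$ machines, and the first machine coordinates. Each machine splits its sample into a fixed number of equal local folds. A pooled fold consists of one local fold per machine and has size $N\asymp n$. Every use of the data below takes a fresh fold. The constants $c_2$ and $\delta$ are those of Section 4, and $A_1,A_2,A_3$ are large tuning constants.

### 3.1 Distributed Slope Estimator

On half of a local fold, each machine computes the ordinary quantile regression slope $\beta_j^{(0)}$ for every $j$. It arranges the other half in $m_1\asymp m$ disjoint pairs and takes differences within pairs. This gives
$$y_{ij}=x_i^T\beta_j+\zeta_{ij},$$
with symmetric noise $\zeta_{ij}$. Let $T=\lceil\ell^2\rceil$, and take disjoint batches $I_1,\dots,I_T$ of sizes $N_t=\lfloor m_1/\{2(T-t+1)^2\}\rfloor$. With independent $g_{ij}\sim N(0,1)$, compute
$$\beta_j^{(t)}=\beta_j^{(t-1)}-\frac1{3c_2N_t}\sum_{i\in I_t}x_i\{\tanh(x_i^T\beta_j^{(t-1)}-y_{ij})+g_{ij}\}.\tag{3.1}$$
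Averaging the final iterates over machines gives $\hat B=(\hat\beta_1,\dots,\hat\beta_q)$. Different folds give independent *copies* of $\hat B$.

The first machine also computes a local sample covariance $\hat\Sigma$. From now on it works in the coordinates $(\hat\Sigma^{-1/2}Z,\hat\Sigma^{1/2}B)$, for which we keep the notation $(Z,B)$. It transforms the matrices that it receives and sends, so $\hat\Sigma$ is never transmitted.

### 3.2 Low-Rank Pilot Estimator

For two $a\times b$ matrices with $a\le b$, define
$$S(M_1,M_2)=(M_1M_2^T+M_2M_1^T)/2.$$
If $a>b$, apply this definition to the transposes. Let $S_B$ be this matrix for two copies of $\hat B$, and set
$$\nu=A_1\sqrt{pq}/n,\qquad k=\#\{i:\lambda_i(S_B)>\nu\},\qquad K=k+1.\tag{3.2}$$
For a projection $Q$ and a vector $v$, two fresh copies estimate $|Q(\beta_j-v)|^2$ by
$$\hat D_j(Q,v)=\langle Q(\hat\beta_j'-v),Q(\hat\beta_j''-v)\rangle .$$
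Put $\eta_Q=A_2(\ell^2+\sqrt{\ell\operatorname{rank}Q})/n$.

If $q\le p$, let $J=\{1,\dots,q\}$ and $P=0$. If $q>p$, let $P$ project onto the leading $k$ eigenvectors of $S_B$, and let $J$ index the $p$ largest values of $\hat D_j(P^\perp,0)$. Thus $J$ collects the responses that $P$ explains worst. From a fresh copy $\hat B$, define the pilot $\tilde B$ as follows.

- The submatrix $\tilde B_J$ is a best approximation of $\hat B_J$ of rank at most $K$.
- For $j\notin J$, $\tilde\beta_j$ is the point nearest to $P\hat\beta_j$ in the ball of radius $n^{-\delta/3}$ about $\hat\beta_j$.

The variance of $Z_i^T(\tilde\beta_j-\beta_j)$ is estimated from below by
$$v_j=(1-2/\ell)\max_{Q\in\{P,I\}}\{\hat D_j(Q,\tilde\beta_j)-\eta_Q\}_+.\tag{3.3}$$

### 3.3 Deconvolved Intercepts and the Rank Estimator

Fix a smooth even function $\chi$ supported on $[-1,1]$ with $\chi(0)=1$. Set $h_j^2=6v_j/(\delta\ell)+1/n$ and $s_j=v_j/h_j^2$, and define
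$$\mathcal K_s(u)=\frac1{2\pi}\int e^{\mathrm i\omega u}\chi(\omega)e^{s\omega^2/2}d\omega,\qquad H_j(x)=\int_{-\infty}^{x/h_j}\mathcal K_{s_j}(u)\,du.$$
The function $H_j$ replaces the indicator in the quantile score.

Write $R_{ij}=Y_{ij}-Z_i^T\tilde\beta_j$. Let $a_j^{(0)}$ be the quantile regression intercept from a local fold. Let $\hat f_j$ be the fraction of residuals in a pooled fold that lie within $n^{-\delta/3}$ of $a_j^{(0)}$, divided by $2n^{-\delta/3}$. With $T_1=\lceil4/\delta\rceil$, iterate on fresh pooled folds
$$a_j^{(t)}=a_j^{(t-1)}-\frac1{\hat f_j}\Big\{\frac1N\sum_iH_j(a_j^{(t-1)}-R_{ij})-\tau\Big\},\qquad t\le2T_1,\tag{3.4}$$
and put $\hat\alpha_j=a_j^{(2T_1)}$.

> **Algorithm 1** Distributed Robust Rank Estimator
>
> 1. Collect the required copies of $\hat B$ on the first machine.
> 2. Compute $k$, $\tilde B$, $v_j$, $a_j^{(0)}$ and $\hat f_j$.
> 3. Run (3.4) twice on separate folds. Stack each result on a fresh copy of $\hat B$ to obtain $\hat\Theta_1$ and $\hat\Theta_2$.
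> 4. Output $\hat r=k+1$ if $\lambda_{k+1}(S(\hat\Theta_1,\hat\Theta_2))>A_3\bar\psi_{k+1}^2$, and $\hat r=k$ otherwise.

The algorithm takes $O(1/\delta)$ rounds. In each round, each machine exchanges $O(pq)$ numbers with the first machine.

## 4 Theoretical Properties

Fix $\tau,\delta\in(0,1)$ and an error level $\gamma\in(0,1/2)$. We use the following conditions.

**(C1)** The $\epsilon_{ij}$ are independent of one another and of the covariates. The density $f_j$ of $\epsilon_{ij}$ is $C_L$-Lipschitz, $f_j(0)\ge c_0$, and $\Pr(\epsilon_{ij}\le0)=\tau$. Here $C_L\ge1$ and $0<c_0\le\phi(z)/2$.

**(C2)** $Z_i\sim N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in $[c_1,c_2]$, with $0<c_1\le1\le c_2$.

**(C3)** $pn^\delta\le m\le n$ and $q\le n^{1/\delta}$.

Condition (C1) is the noise condition of Chen, Liu and Mao (2022), with independence imposed explicitly. The restrictions on its constants ensure that the class has room around a normal law. Condition (C2) is narrower than their sub-Gaussian condition, so our lower bounds also apply to their model. Condition (C3) includes the pooled case $m=n$.

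**Theorem 4.1.** *Assume (C1)–(C3), and let $r_0=\operatorname{rank}\Theta$. There are constants $A_1,A_2,A_3,C$ such that Algorithm 1 satisfies $\Pr(\hat r=r_0)\ge1-\gamma$ whenever $\Theta=0$ or $d_{r_0}(\Theta)\ge C\bar\psi_{r_0}$.*

For $2\le r\le\min(p+1,q)$, let $\mathcal P(r,\Delta)$ contain all models satisfying (C1) and (C2) in which $\operatorname{rank}\Theta\le r$ and every nonzero singular value of $\Theta$ is at least $\Delta$. Define
$$\Delta^*=\inf\Big\{\Delta:\ \inf_{\hat r}\sup_{\mathcal P(r,\Delta)}\Pr(\hat r\ne\operatorname{rank}\Theta)\le\gamma\Big\},$$
where $\hat r$ ranges over all estimators based on the pooled data.

**Theorem 4.2.** *Assume (C3) and $2\le r\le\min(p+1,q)$. Then:*

*(i) $\Delta^*\ge c(pq)^{1/4}/\sqrt n$;*

*(ii) if $r\ge\ell^3$, then $\Delta^*\ge c\,r\sqrt q/(n\ell)$;*

*(iii) if $p\ge\ell^2$, then $\Delta^*\ge c\,p\sqrt r/(n\ell)$;*

*(iv) if $q\ge n$, then $\Delta^*\ge c\sqrt q/(n\ell^2)$.*

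The noise densities in these lower bounds are within a factor $1+o(1)$ of a normal density. The difficulty is thus caused by quantile centering with an unknown density, and heavy tails add nothing to its order in the regime (4.1) below. The two theorems combine into our main result.

**Theorem 4.3.** *Assume (C3) and $2\le r\le\min(p+1,q)$. If*
$$r\ge\ell^3\quad\text{or}\quad q\le pn^2/\ell^8,\tag{4.1}$$
*then $c\psi_r\le\Delta^*\le C\psi_r$. Otherwise $c\sqrt q/(n\ell^2)\le\Delta^*\le C\sqrt q\,\ell^2/n$.*

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, $\Delta^*=O(\sqrt{(p+q)\ell/n})$ if and only if*
$$r^2q+rp^2=O\{n(p+q)\ell^3\}.$$
*For $q\le p$, this condition is $rp=O(n\ell^3)$.*

For comparison, suppose that the noise is known to be $N(-z,1)$. Lemma A.3, applied to least squares estimates from two half samples, then recovers the rank at the level $C(pq)^{1/4}/\sqrt n$ for every $r$.

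Some restriction on dependence between responses is needed in Theorem 4.1. If all noise coordinates are equal and all columns of $\Theta$ coincide, the data reduce to a single response. The proof of Theorem 4.2(i) then gives the lower bound $c\sqrt q\,p^{1/4}/\sqrt n$.

## 5 Conclusion

Under (C1)–(C3), the signal needed to recover the rank of a quantile-centered coefficient matrix depends on the rank itself. We have found its order under (4.1). A logarithmic gap remains when the rank is below $\log^3n$ and $q$ exceeds $pn^2/\log^8n$. Our deconvolution step uses Gaussian covariates, and we do not know whether $\psi_r$ is attainable for every sub-Gaussian design.

## Appendix: Proofs

We use two standard facts.

**(F1)** An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+t$ with probability at least $1-e^{-t^2/2}$. For $a\ge b$, its least singular value is at least $\sqrt a-\sqrt b-t$ with the same probability bound. If $E$ is $a\times b$ and $x^TEy$ is centered sub-Gaussian with variance proxy $v$ for all unit $x,y$, then $\|E\|\le C\sqrt{v(a+b+t)}$ with probability at least $1-e^{-t}$. See Vershynin (2018).

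**(F2)** Let $y$ have independent coordinates, each the sum of a $[-1,1]$-valued variable and an independent $N(0,1)$ variable. If $\varphi$ is $\Lambda$-Lipschitz, then $\varphi(y)-\mathbb E\varphi(y)$ is sub-Gaussian with variance proxy $C\Lambda^2$. Indeed, each coordinate satisfies a logarithmic Sobolev inequality with an absolute constant (Bardet, Gozlan, Malrieu and Zitt, 2018), so tensorization and Herbst's argument apply.

Note also that (C1) implies $\|f_j\|_\infty\le\sqrt{C_L}$.

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *Quantile regression on $m'\asymp m$ observations estimates $(\alpha_j,\beta_j)$ with error at most $n^{-\delta/3}$ w.h.p.*

*Proof.* Let $F_j$ be the distribution function of the noise and $X=(1,Z^T)^T$. The expected increase of the quantile loss at displacement $u$ is
$$\mathbb E\int_0^{X^Tu}\{F_j(t)-\tau\}dt\ge\frac{c_0}2\mathbb E(X^Tu)^2-\frac{C_L}6\mathbb E|X^Tu|^3\ge c|u|^2$$
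for $|u|$ below a constant. The loss is 1-Lipschitz. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the exponential moments of its largest empirical deviation over $|u|\le\rho$ are bounded by those of $4\rho|\sum_i\pm X_i|/m'$, with independent random signs. This deviation is therefore at most $C\rho\sqrt{(p+\ell)/m}$ w.h.p. Take $\rho$ to be a large multiple of $\sqrt{(p+\ell)/m}$ and use convexity. By (C3), $\rho\le n^{-\delta/3}$. ∎

**Lemma A.2.** *For fixed $U\in\mathbb R^{p\times a}$ and $V\in\mathbb R^{q\times b}$ of norm at most one, and $t\ge0$,*
$$\Pr\Big\{\|U^T(\hat B-B)V\|>C\sqrt{(a+b+t)/n}\Big\}\le e^{-t}+n^{-C_*}.$$

*Proof.* Every batch has $N_t\ge cpn^\delta/\ell^4$. By (F1), w.h.p. each matrix $N_t^{-1}\sum_{I_t}x_ix_i^T$ has eigenvalues in $[c_1,3c_2]$. There are at most $(e/\theta)^{\theta N_t}$ subsets $I'\subset I_t$ of size at most $\theta N_t$. For a small constant $\theta$, (F1) and a union bound show that w.h.p. all of them satisfy $\|N_t^{-1}\sum_{I'}x_ix_i^T\|\le c_1/2$. Condition on covariates with these properties, and on starting values whose errors have norm at most one. The recursions for different responses and machines are then independent.

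*Contraction.* If $|e|\le1$, at most $\theta N_t$ indices have $|x_i^Te|>\sqrt{3c_2/\theta}$. For the other indices, $\mathbb E\tanh'(x_i^Te-\zeta_{ij})\ge c$, because (C1) gives $\Pr(|\zeta_{ij}|\le1)\ge c$. Hence
$$A(e)=\frac1{3c_2N_t}\sum_{i\in I_t}\tanh'(x_i^Te-\zeta_{ij})x_ix_i^T$$
satisfies $0\preceq A(e)\preceq I$ and $\mathbb EA(e)\succeq cI$.

Let $\Phi_t$ be the random map that (3.1) applies to the error. For $e,e'$ in the unit ball, $\Phi_t(e)-\Phi_t(e')=(I-\bar A)(e-e')$, where $\bar A$ is the average of $A$ along the segment. Since $(I-\bar A)^2\preceq I-\bar A$, there is a constant $\lambda<1$ such that
$$\mathbb E|\Phi_t(e)-\Phi_t(e')|^2\le\lambda^2|e-e'|^2.\tag{A.1}$$
Symmetry gives $\mathbb E\Phi_t(0)=0$, so $|\mathbb E\Phi_t(e)|\le\lambda$. By (F1), $|\Phi_t(e)-\mathbb E\Phi_t(e)|\le C\sqrt{(p+\ell)/N_t}\le1-\lambda$ w.h.p. Thus the errors coincide w.h.p. with the chain $\bar e_t$ that is projected onto the unit ball after each step.

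*Concentration.* For a unit vector $w$, put $\varphi_t(e)=\mathbb E(w^T\bar e_T\mid\bar e_t=e)$. This function is odd by symmetry and $\lambda^{T-t}$-Lipschitz by (A.1). In particular, $|\mathbb E\bar e_T|\le\lambda^T$.

Given the past, the martingale increment $\varphi_t(\bar e_t)-\varphi_{t-1}(\bar e_{t-1})$ is a $C\lambda^{T-t}N_t^{-1/2}$-Lipschitz function of the variables in braces in (3.1). By (F2), $w^T(\bar e_T-\mathbb E\bar e_T)$ has variance proxy
$$C\sum_t\lambda^{2(T-t)}/N_t\le C/m.$$
After averaging over machines, the centered error matrix has independent columns with variance proxy $C/n$, so (F1) applies. The mean has norm at most $\sqrt q\lambda^T\le n^{-1/2}$. ∎

By (F1), the change of coordinates in Section 3.1 gives $\|\Sigma-I\|\le1/\ell$ w.h.p. It preserves the rank, changes singular values by bounded factors, and preserves Lemma A.2. We condition on such a $\hat\Sigma$.

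**Lemma A.3.** *Let $M$ be $a\times b$ with $a\le b$, and let $M_i=M+G_i+E_i$, where $(G_1,E_1)$ and $(G_2,E_2)$ are independent. Suppose that $\|G_i\|=O_P(\rho)$ and that $\|E_iV\|=O_P(\sqrt{(a+b')/n})$ for every fixed $V$ with $b'$ orthonormal columns, with constants independent of $V$. Then*
$$\tfrac12MM^T-\nu'I\preceq S(M_1,M_2)\preceq2MM^T+\nu'I\tag{A.2}$$
*for some $\nu'=O_P(\sqrt{ab}/n+\rho^2)$.*

*Proof.* Let $M'$ be an $a\times b$ matrix independent of $E_i$, and let $V$ span its row space. Simultaneously for all unit $x$,
$$|x^TE_iM'^Tx|\le\|E_iV\|\,|M'^Tx|=O_P(\sqrt{a/n})|M'^Tx|.$$
Apply this with $M'=M$, $G_{3-i}$ and $E_{3-i}$, noting that $\|E_{3-i}\|=O_P(\sqrt{b/n})$. We obtain
$$\big|x^TS(M_1,M_2)x-|M^Tx|^2\big|\le O_P(\rho+\sqrt{a/n})|M^Tx|+O_P(\rho^2+\sqrt{ab}/n).$$
The claim follows from $2uv\le u^2+v^2$ and $a\le\sqrt{ab}$. ∎

Choose $A_1$ so that (A.2) holds for $S_B$ with $\nu'=\nu$, with probability at least $1-\gamma/4$. We condition on the two copies and assume this event. Then $k\le\operatorname{rank}B\le r_0$. If $r_0\ge2$, interlacing and the signal condition give $d_{r_0-1}(B)\ge d_{r_0}(\Theta)>2\sqrt\nu$, so $k\ge r_0-1$. In all cases,
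$$r_0\in\{k,k+1\},\qquad\operatorname{rank}B\le K.\tag{A.3}$$
Write $\tilde e_j=\tilde\beta_j-\beta_j$ and $\sigma_j^2=\tilde e_j^T\Sigma\tilde e_j$, and define
$$b_j=\sigma_j^2-v_j+\sigma_j^2/\ell+\ell^2/n.$$

**Lemma A.4.** *W.h.p., $v_j\le\sigma_j^2\le Cn^{-2\delta/3}$ for all $j$, and $\sum_jb_j^2\le C\bar\psi_K^2$.*

*Proof.* Let $D=|Q(\beta_j-v)|^2$. Applying Lemma A.2 to one copy at a time, and taking $A_2$ large, gives w.h.p.
$$|\hat D_j(Q,v)-D|\le C\sqrt{D\ell/n}+C\sqrt{(\operatorname{rank}Q+\ell)\ell}/n\le D/\ell+\eta_Q.\tag{A.4}$$
We will also use $\eta_I\le C\ell^2\sqrt p/n$ and $\eta_P\le C(\ell^2+K/\ell)/n$.

*Columns in $J$.* There are at most $p$ of them, and $\operatorname{rank}B_J\le K$. Hence $\tilde B_J-B_J$ has rank at most $2K$ and norm at most $2\|\hat B_J-B_J\|\le C\sqrt{(p+\ell)/n}$. This bounds each $|\tilde e_j|$ by $n^{-\delta/3}$ and gives
$$\sum_{j\in J}|\tilde e_j|^4\le CK(p+\ell)^2/n^2.\tag{A.5}$$

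*Columns outside $J$.* These exist only if $q>p$. Put $u_j=|P^\perp\beta_j|^2$. For a unit $x$ in the range of $P^\perp$, (A.2) gives $|B^Tx|^2/2-\nu\le\nu$. Thus $\sum_ju_j\le4K\nu$, and
$$\eta_I\sum_ju_j\le\frac{CKp\sqrt q\,\ell^2}{n^2}\le C\Big(\frac{K^2q}{n^2\ell^2}+\frac{p^2\ell^6}{n^2}\Big)\le C\psi_K^2.\tag{A.6}$$
The last step uses $p^2\ell^6/n^2\le p/n\le\sqrt{pq}/n$.

For $j\notin J$, the value $\hat D_j(P^\perp,0)$ is at most the average of these values over $J$. By (A.4), $u_j\le16K\nu/p+4\eta_I$. Therefore
$$\sum_{j\notin J}u_j^2\le CK^2q/n^2+C\psi_K^2.\tag{A.7}$$
W.h.p. the ball that defines $\tilde\beta_j$ contains $\beta_j$. Then $|\tilde e_j|\le2n^{-\delta/3}$ and $|\tilde e_j|\le|P\hat\beta_j-\beta_j|$. Moreover, $\tilde\beta_j$ lies on the segment from $\hat\beta_j$ to $P\hat\beta_j$, so $P\tilde\beta_j=P\hat\beta_j$. It follows that
$$|P^\perp\tilde e_j|^2\le u_j,\qquad|P\tilde e_j|^2\le C(K+\ell)/n,$$
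the second by Lemma A.2. Together with (A.5), (A.7) and $K\le2q$, this yields
$$\sum_j|\tilde e_j|^4\le C\ell^2\bar\psi_K^2.\tag{A.8}$$

*The variance estimates.* From (3.3), (A.4) and $\|\Sigma-I\|\le1/\ell$,
$$0\le\sigma_j^2-v_j\le4|\tilde e_j|^2/\ell+\min\{2\eta_I,\ |P^\perp\tilde e_j|^2+2\eta_P\}.$$
Over $J$, the squares of the minima sum to at most $4\min(p,q)\eta_I^2\le C\sqrt{pq}/n$. Outside $J$, they sum to at most $C\eta_I\sum_ju_j+Cq\eta_P^2$, which is at most $C\bar\psi_K^2$ by (A.6). Now use (A.8). ∎

Condition also on a pilot and on values $v_j$ that satisfy Lemma A.4. The density of $R_{ij}-\alpha_j$ is uniformly within $C_L\sigma_j$ of $f_j$. Lemma A.1 and Bernstein's inequality thus give, w.h.p.,
$$|a_j^{(0)}-\alpha_j|+|\hat f_j-f_j(0)|\le Cn^{-\delta/3}.$$
We condition on such starting values as well.

**Lemma A.5.** *We have $\hat\alpha=\alpha+w+g$, where $\mathbb Eww^T\preceq CI/n$ and $|g|\le C\bar\psi_K$ w.h.p.*

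*Proof.* Four integrations by parts give $|\mathcal K_s(u)|\le Ce^s(1+|u|)^{-4}$ for $s\ge0$. Since $\int\mathcal K_s=1$, the function $H_j^\circ=H_j-\mathbb 1_{[0,\infty)}$ satisfies
$$|H_j^\circ(x)|\le Ce^{s_j}(1+|x|/h_j)^{-3}.$$
Here $e^{s_j}\le n^{\delta/6}$ and $h_j\le Cn^{-\delta/3}$, so the $L^1$ and $L^2$ norms of $H_j^\circ$ are bounded. Consequently $\sup_x\mathbb EH_j(x-\epsilon_{ij})^2\le C$, and
$$\mu_j(x)=\mathbb EH_j(x-\epsilon_{ij})=F_j(x)+(H_j^\circ*f_j)(x)$$
is $C$-Lipschitz.

The Fourier transform of $H_j'$ is $\chi(h_j\omega)e^{v_j\omega^2/2}$, and $Z_i^T\tilde e_j\sim N(0,\sigma_j^2)$. Hence $x\mapsto\mathbb E\mu_j(x+Z_i^T\tilde e_j)$ is the convolution of $F_j$ with $h_j^{-1}\mathcal K_0(\cdot/h_j)$ and with $N(0,\sigma_j^2-v_j)$. Both factors are even and have mass one. As $f_j$ is Lipschitz,
$$\mathbb E\mu_j(x+Z_i^T\tilde e_j)=F_j(x)+O(h_j^2+\sigma_j^2-v_j)=\tau+f_j(0)x+O(x^2+b_j).\tag{A.9}$$

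Put $x_t=a_j^{(t)}-\alpha_j$. The average in (3.4) equals $N^{-1}\sum_i\mu_j(x_{t-1}+Z_i^T\tilde e_j)+w_{tj}$, which defines $w_{tj}$. By Gaussian concentration, the first part is w.h.p. within $C\sigma_j\sqrt{\ell/n}\le Cb_j$ of (A.9).

Given the past and the current covariates, the $w_{tj}$ are centered and independent across $j$. They are therefore uncorrelated across all pairs $(t,j)$, with variances at most $C/n$. Bernstein's inequality, applied given only the past, yields $|w_{tj}|\le C\sqrt{\ell/n}$ w.h.p. With $\rho_j=1-f_j(0)/\hat f_j=O(n^{-\delta/3})$, we obtain
$$x_t=\rho_jx_{t-1}-w_{tj}/\hat f_j+O(x_{t-1}^2+b_j).$$
By induction $|x_t|\le Cn^{-\delta/3}$, and hence $|x_t|\le Cn^{-\delta/3}|x_{t-1}|+C(b_j+\sqrt{\ell/n})$. Thus $x_t^2\le Cb_j$ for $t\ge T_1$. Unrolling the last $T_1$ steps gives
$$x_{2T_1}=-\hat f_j^{-1}\sum_{t=T_1+1}^{2T_1}\rho_j^{2T_1-t}w_{tj}+O(b_j).$$
Take the first term as $w_j$ and apply Lemma A.4. ∎

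*Completion of the proof.* Apply Lemma A.3 to $\hat\Theta_1$ and $\hat\Theta_2$, transposed if $p+1>q$. Let $G_i$ contain only the row $g^T$, and let $E_i$ consist of the row $w^T$ and the slope error. For $V$ with $b'$ orthonormal columns, $\mathbb E|V^Tw|^2\le Cb'/n$. With Lemma A.2, this verifies the hypothesis in either orientation.

For large $A_3$, (A.2) therefore holds with $\nu'=A_3\bar\psi_K^2$, with conditional probability at least $1-\gamma/4$. If $r_0=k$, the eigenvalue in Algorithm 1 is at most $\nu'$. If $r_0=k+1$, it is at least $d_{r_0}(\Theta)^2/2-\nu'$, which exceeds $\nu'$ by the signal condition. By (A.3), the total error probability is at most $\gamma/2+o(1)$. ∎

### A.2 Proof of Theorem 4.2

We take $\Sigma=I$ throughout. The $n\times p$ design matrix $\mathbf Z$ satisfies $\|\mathbf Z\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$.

**Proof of (i).** Use $N(-z,1)$ noise and $\alpha=0$. Compare $B=0$ with $B=\Delta uv^T$, where $u,v$ are independent uniform sign vectors scaled to unit length. When $\|\mathbf Z\|\le3\sqrt n$, the data can be simulated from $3\sqrt nB+G$, with $G$ standard Gaussian: multiply by $\mathbf Z/(3\sqrt n)$ and add independent Gaussian noise. In the latter experiment, with independent copies $u',v'$,
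$$1+\chi^2=\mathbb E\exp\{9n\Delta^2\langle u,u'\rangle\langle v,v'\rangle\}\le\{1-81n^2\Delta^4/(pq)\}^{-1/2}.$$
The inequality holds because the moments of signs are dominated by Gaussian moments. For $\Delta=c(pq)^{1/4}/\sqrt n$ with small $c$, the total variation distance is below $1-2\gamma$. ∎

The other parts use two rippled normal densities,
$$g_\pm(x)=\phi(x)\{1\pm h\sin((x-z)/h)\}/c_\pm.$$
The normalizing constants satisfy $|c_\pm-1|\le e^{-1/(2h^2)}$, and $|g_\pm'|\le1$ for small $h$. Two integrations by parts give
$$\int_{-\infty}^z\phi(x)\sin((x-z)/h)\,dx=-h\phi(z)+O(h^2).$$
Since $g_\pm=\phi(z)\{1+O(h)\}$ on $[z-h,z+h]$, their $\tau$-quantiles are $z_\pm=z\pm h^2+O(h^3)$. Both densities, recentered at these quantiles, satisfy (C1), and
$$\varrho:=z_+-z_-\ge h^2.$$

For a fixed $n\times d$ matrix $W$, let $\mathrm{TV}(W)$ be the total variation distance between the laws of $\xi+W\omega$ under $\xi\sim g_+^{\otimes n}$ and under $\xi\sim g_-^{\otimes n}$. Here $\omega\sim N(0,I_d)$ is independent of $\xi$. The next lemma makes this distance small enough to be summed over all responses.

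**Lemma A.6.** *Let $A=300(1+1/\delta)$ and $h^2=d/(An\ell)$. Let $\mathbf Z_d$ consist of the first $d$ columns of $\mathbf Z$. Then $\mathbb E\,\mathrm{TV}(W)\le C/(nq)$ in each of the following cases:*

*(a) $\ell^2\le d\le p$ and $W=\mathbf Z_d/\sqrt{10n}$;*

*(b) $d=1$ and $W=(\mathbf Z_1+A\ell\mathbf 1)/(4A\ell\sqrt n)$.*

*Proof.* In both cases $h^2\le n^{-\delta}$, and $\|W\|\le1$ except with probability $e^{-n/2}$. Fix such a $W$, and let $\mathbb E_0$ refer to $\xi\sim N(0,I_n)$. Given $U=\xi+W\omega$, the vector $\xi$ is then Gaussian with covariance $\Gamma=I-(I+WW^T)^{-1}$. Its conditional mean has law $N(0,I-\Gamma)$. Moreover,
$$\Gamma\succeq WW^T/2,\qquad I-\Gamma\succeq I/2.$$

Put $\Pi_\pm=\prod_i\{1\pm h\sin((\xi_i-z)/h)\}$. The two likelihood ratios of $U$ are $c_\pm^{-n}\mathbb E_0(\Pi_\pm\mid U)$. Let $\mathcal O$ be the set of $t\in\{0,\pm1\}^n$ with an odd number of nonzero entries. Terms of even order cancel, so
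$$\Pi_+-\Pi_-=2\sum_{t\in\mathcal O}a_te^{\mathrm i t^T\xi/h},\qquad|a_t|=(h/2)^{|t|^2}.$$
Set $y_t=|a_t|\exp\{-t^T\Gamma t/(2h^2)\}$. Gaussian characteristic functions give
$$\begin{aligned}\mathbb E_0\big|\mathbb E_0(\Pi_+-\Pi_-\mid U)\big|^2&\le4\sum_{t,t'\in\mathcal O}y_ty_{t'}e^{-|t-t'|^2/(4h^2)}\\&\le4\{1+2e^{-1/(4h^2)}\}^n\sum_{t\in\mathcal O}y_t^2.\end{aligned}$$
The second step uses $2y_ty_{t'}\le y_t^2+y_{t'}^2$ and sums over one coordinate at a time. The prefactor is bounded, and $|c_\pm^n-1|$ is smaller than any power of $1/n$. There are $\binom ns2^s$ vectors with $|t|^2=s$. By Jensen's inequality it therefore suffices to prove
$$\sum_{s\text{ odd}}\frac{(nh^2)^s}{s!}\max_{|t|^2=s}\mathbb E\,e^{-|W^Tt|^2/(2h^2)}\le Cn^{-2-2/\delta}.\tag{A.10}$$

In case (a), $|W^Tt|^2$ has the law of $s\chi_d^2/(10n)$. The expectation is
$$\{1+sA\ell/(10d)\}^{-d/2}\le n^{-sA/40}+2^{-d/2}.$$
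The sum is thus at most $2n^{1-A/40}+e^{d/(A\ell)}2^{-d/2}\le2n^{1-A/40}+e^{-\ell^2/4}$.

In case (b),
$$\frac{|W^Tt|^2}{2h^2}=\frac{A\ell}{32}\Big(\sum_it_i+\frac{\mathbf Z_1^Tt}{A\ell}\Big)^2.$$
Because $s$ is odd, $|\sum_it_i|\ge1$. The expectation is therefore at most $n^{-A/128}+2e^{-A^2\ell^2/(8s)}$. The terms with $s\le A\ell$ contribute at most $Cn^{-A/128}$. The others contribute at most $\sum_{s>A\ell}(A\ell)^{-s}\le2n^{-A}$. In both cases (A.10) follows from the choice of $A$. ∎

**A common construction.** Choose a random $(p+1)\times q$ matrix $M$ of rank $k\le r-1$, a vector $a\in\{0,1\}^q$, and a scale $\kappa\ge1$. Generate the $j$-th response vector as $\kappa(\mathbf 1,\mathbf Z)M_j$ plus an independent disturbance. If $a_j=0$, the disturbance has $N(-z,1)$ entries. If $a_j=1$, it is $\xi_j-z_-\mathbf 1$, where $\xi_j\sim g_\pm^{\otimes n}$ under hypothesis $H_\pm$.

Let $e_0$ be the coordinate vector of the intercept. After the noise is centered at its $\tau$-quantile, the coefficient matrices are
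$$\Theta_-=\kappa M,\qquad\Theta_+=\kappa M+\varrho\,e_0a^T.$$
As $\kappa\to\infty$, their first $k$ singular values diverge, and
$$d_{k+1}(\Theta_+)\to\varrho\operatorname{dist}(e_0,\operatorname{col}M)\operatorname{dist}(a,\operatorname{row}M).\tag{A.11}$$
To see this, write $\Theta_+$ in the singular bases of $M$ and eliminate the off-diagonal blocks. The elimination matrices are $I+O(1/\kappa)$, and the Schur complement converges to the lower right block of $\varrho e_0a^T$.

Suppose that the limit in (A.11) is at least $2\Delta$ with probability $1-o(1)$. For large $\kappa$, both priors then give probability $1-o(1)$ to $\mathcal P(r,\Delta)$, with ranks $k$ and $k+1$ respectively. If the two laws of the data are at distance $o(1)$, uniformly in $\kappa\ge1$, every estimator has worst-case error probability at least $1/2-o(1)$. Hence $\Delta^*\ge\Delta$.

**Proof of (ii).** Let $k=\lfloor r/2\rfloor$, so that $\ell^2\le k\le\min(p,q/2)$. Give $M$ independent standard normal entries in its first $k$ slope rows and zeros elsewhere, and take $a=\mathbf 1$.

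Given $\mathbf Z$, the responses are independent. Each is obtained from the experiment of Lemma A.6(a), with $d=k$, by a shift and the addition of independent Gaussian noise. The total variation distance is therefore at most $q\cdot C/(nq)=o(1)$.

The row space of $M$ is uniformly distributed and has dimension at most $q/2$. Thus $\operatorname{dist}(a,\operatorname{row}M)\ge\sqrt q/2$ with probability $1-o(1)$. Since $e_0\perp\operatorname{col}M$, the limit in (A.11) is then at least $k\sqrt q/(2An\ell)$. ∎

**Proof of (iii).** Again let $k=\lfloor r/2\rfloor$. For $j\le k$, let columns $2j-1$ and $2j$ of $M$ share a slope vector drawn from $N(0,I_p)$, independently over $j$. All other entries are zero. Let $a$ indicate the columns $1,3,\dots,2k-1$. The limit in (A.11) is $\varrho\sqrt{k/2}$ almost surely.

The even responses have the same law under both hypotheses. Given $\mathbf Z$ and response $2j$, the shared slope is Gaussian with covariance
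$$(\kappa^{-2}I+\mathbf Z^T\mathbf Z)^{-1}\succeq I/(10n)$$
on the event $\|\mathbf Z\|\le3\sqrt n$. Conditionally, response $2j-1$ is therefore obtained from the experiment of Lemma A.6(a), with $d=p$, by a known shift and independent Gaussian noise. The pairs are independent given $\mathbf Z$, so the total variation distance is $o(1)$. Finally, $\varrho\ge p/(An\ell)$ and $k\ge r/3$. ∎

**Proof of (iv).** Let $k=1$, $a=\mathbf 1$ and $M=(A\ell,1,0,\dots,0)^Tv^T$, where $v\sim N(0,I_q)$. As in (ii), Lemma A.6(b) bounds the total variation distance by $C/n$. We have $\operatorname{dist}(e_0,\operatorname{col}M)=(1+A^2\ell^2)^{-1/2}$, and $\operatorname{dist}(a,\operatorname{row}M)\ge\sqrt q/2$ with probability $1-o(1)$. Since $\varrho\ge1/(An\ell)$, the limit in (A.11) is then at least $c\sqrt q/(n\ell^2)$. ∎

### A.3 Proofs of Theorem 4.3 and Corollary 4.4

Theorem 4.1 gives $\Delta^*\le C\bar\psi_r$. The extra term $\sqrt q\,\ell^2/n$ is at most $r\sqrt q/(n\ell)$ if $r\ge\ell^3$. It is at most $(pq)^{1/4}/\sqrt n$ if $q\le pn^2/\ell^8$. Hence $\bar\psi_r\le2\psi_r$ under (4.1).

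For the lower bound under (4.1), use Theorem 4.2(i)–(iii). If (ii) does not apply, then $r\sqrt q/(n\ell)\le\sqrt q\,\ell^2/n\le(pq)^{1/4}/\sqrt n$. If (iii) does not apply, then $p<\ell^2$ and $r\le p+1$, so $p\sqrt r/(n\ell)\le n^{-1/2}$. Any missing term is thus covered by (i).

If (4.1) fails, then $r<\ell^3$ and $q>pn^2/\ell^8\ge\max(n,p^2)$. In this case $\bar\psi_r\le C\sqrt q\,\ell^2/n$, and Theorem 4.2(iv) applies. This proves Theorem 4.3.

For the corollary, the first term of $\psi_r$ is always below (1.2), and the square of the second has order $(r^2q+rp^2)/(n\ell)^2$. This gives the equivalence under (4.1). When (4.1) fails, both assertions in the equivalence hold. Finally, $q\le p$ implies $r^2q\le rp^2$. ∎
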